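# The Price of Logarithmically Many Calls for Succinct Trade-off Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Vassilvitskii and Yannakakis showed that, with two or three objectives, an $\epsilon'$-Pareto set within a constant factor of the size $k$ of the smallest $\epsilon$-Pareto set can be found, for suitable $\epsilon'$, with a number of GAP calls logarithmic in the bit length and the inverse tolerance. We study the best factor attainable in this way for a fixed number $d$ of objectives and all $\epsilon'>\epsilon$, allowing the number of calls to depend arbitrarily on $k$. For even $d$ it is exactly $d/2$. For odd $d\ge 3$ it lies between $(d-1)/2+1/d$ and $(d+1)/2$. If instead $\epsilon<\epsilon'<(1+\epsilon)^2-1$ are fixed, the best factor for odd $d\ge3$ is exactly $(d-1)/2$.

The lower bounds are unconditional. They hold for randomized algorithms, exact GAP routines and bounded $k$. For $\epsilon'=\epsilon$ and even $d\ge4$, any factor below $d/2$ takes exponentially many calls in the bit length, even to an exact routine. For every $\epsilon'>\epsilon$, the factor $\lfloor d/2\rfloor+1$ is attainable with a number of calls that is also polynomial in $k$. Our upper bounds count calls only: the computation between calls is not polynomial in $k$.

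## 1 Introduction

A designer who must balance cost, delay, capacity and reliability wants a short list of alternatives that represents all reasonable compromises. An *$\epsilon$-Pareto set* is such a list: every feasible solution is matched by a listed one up to a factor $1+\epsilon$ in every objective. Papadimitriou and Yannakakis [PY] showed how to construct one from a *GAP routine*, which decides approximately whether a given vector of objective values is attainable. Each call may be a substantial optimization problem. We therefore want both a short list and few calls.

Vassilvitskii and Yannakakis [VY] pursued these two goals together. Let $k$ be the size of the smallest $\epsilon$-Pareto set, $m$ the number of bits in the objective values, and $\delta$ the tolerance of the calls. With two objectives they find an $\epsilon'$-Pareto set of at most $k$ points for any $\epsilon'>\epsilon$. With three they find one of at most $4k$ points, provided $1+\epsilon'>(1+\epsilon)^2$. Both algorithms make $O(k\log(m/\delta))$ calls. For more objectives they query an entire grid, and they point out that this loses the logarithmic dependence on $m$.

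Diakonikolas and Yannakakis [DY] later obtained, for any $\epsilon'>\epsilon$, $O(k)$ points for three objectives and $O(dk\log k)$ points for $d$ objectives, with a number of calls polynomial in $m/\delta$. The black-box lower bounds in both papers exploit the tolerance of the routine, and they vanish when $\epsilon'>\epsilon$ or the routine is exact. Indeed, querying the entire grid gives enough information to select an $\epsilon'$-Pareto set of at most $k$ points.

How much longer must the list be if we insist on logarithmically many calls? We show that every two additional objectives cost about $k$ more points. Put
$$c_d=\frac d2\quad (d\text{ even}),\qquad c_d=\frac{d-1}2+\frac1d\quad(d\text{ odd}).$$

In Section 3 we prove the lower bounds. For $d\ge3$, a factor below $c_d$ requires $\Omega(1/(\epsilon'-\epsilon))$ calls as $\epsilon'$ approaches $\epsilon$, and $2^{\Omega(m)}$ calls when $\epsilon'=\epsilon$. For $d\ge4$ and any fixed $\epsilon'$ with $\epsilon\le\epsilon'<(1+\epsilon)^2-1$, a factor below $c_{d-1}$ requires $\Omega(m)$ calls. The construction moves a configuration of points along a path and makes just one of its positions feasible. Slightly worse copies of all positions are also feasible. They conceal the good position, but almost $c_d$ times as many of them are needed to replace it.

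In Section 4 we give algorithms for every $\epsilon'>\epsilon$, with unrestricted computation between calls. The results are as follows, where $\delta$ is the relative gap between $1+\epsilon'$ and $1+\epsilon$, and $f,g$ are arbitrary functions.

| Number of calls | Lower bound on the factor | Factor attained |
|---|---|---|
| $k^{O(1)}\log(m/\delta)$, for all $\epsilon'>\epsilon$ | $c_d$ ($d\ge3$) | $\lfloor d/2\rfloor+1$ |
| $f(k)\log(m/\delta)$, for all $\epsilon'>\epsilon$ | $c_d$ ($d\ge3$) | $\lceil d/2\rceil$ |
| $g(k)\log m$, for fixed $\epsilon<\epsilon'<(1+\epsilon)^2-1$ | $c_{d-1}$ ($d\ge4$) | $\lfloor d/2\rfloor$ |

The second row is tight for even $d$ and the third for odd $d$. Both determine the best integer factor for every $d$. Section 5 discusses related work and the remaining gaps.

## 2 Preliminaries

We use the framework of [VY]. The number $d\ge2$ of objectives is fixed, all objectives are minimized, and $\epsilon,\epsilon'$ are positive rationals. An instance is a nonempty set of solutions, which we identify with their vectors of objective values. These values are positive rationals whose numerators and denominators have at most $m\ge2$ bits.

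A vector $p$ *dominates* $q$ if $p\le q$ in every coordinate, and *$c$-covers* $q$ if $p\le cq$. An *$\epsilon$-Pareto set* is a set of solutions that $(1+\epsilon)$-covers all solutions. Its smallest possible size is denoted by $k$.

A call $\mathrm{GAP}_\gamma(b)$ either returns a solution dominating $b$ or answers NO. It may answer NO only if no solution dominates $b/(1+\gamma)$. The routine is *exact* if it answers NO only when no solution dominates $b$.

A *generic* algorithm is given $m$, $\epsilon$ and $\epsilon'\ge\epsilon$, and obtains solutions only through GAP calls. It is *$\rho$-competitive* if, for every instance and every valid routine, it outputs an $\epsilon'$-Pareto set of size at most $\rho k$. A randomized algorithm must do so with probability at least $1/2$. We count calls in the worst case, and we put
$$\delta=\min\Big\{\frac12,\ \frac{\epsilon'-\epsilon}{1+\epsilon}\Big\}.$$

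Besides Ramsey's theorem for pairs, we use two known results.

**Turán's bound.** A graph with $v$ vertices and $e$ edges has an independent set of size at least $v^2/(v+2e)$.

**The orthant bound** [BS+, KR+]; see also [KLV]. Given $n\ge1$ points of $\{0,\dots,M\}^d$, the set of grid points dominated by none of them has $O(n^{\lfloor d/2\rfloor})$ maximal elements. The constant depends only on $d$.

## 3 Lower Bounds

**Theorem 1.** *Fix $\epsilon>0$. In each part below, $k_0$ is a constant depending only on $d$ and $\rho$. Parts a and b hold even for randomized algorithms with an exact GAP routine.*

*a. Let $d\ge3$ and $\rho<c_d$. For $\epsilon'>\epsilon$ sufficiently close to $\epsilon$, every $\rho$-competitive generic algorithm makes $\Omega(1/\delta)$ calls on some instance with $k\le k_0$ and $m=O(\log(1/\delta))$. For $\epsilon'=\epsilon$, it needs $2^{\Omega(m)}$ calls on instances with $k\le k_0$.*

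*b. Let $d\ge4$ and $\rho<c_{d-1}$, and fix $\epsilon'$ with $\epsilon\le\epsilon'<(1+\epsilon)^2-1$. Every $\rho$-competitive generic algorithm needs $\Omega(m)$ calls on instances with $k\le k_0$.*

*c. Let $d\ge3$ and $\rho<c_d$. There is a $d$-objective problem with a polynomial-time exact GAP routine for which it is NP-hard to distinguish $k\le k_0$ from $k>\rho k_0$.*

We construct a point set in Section 3.1, set it in motion in Section 3.2, and turn it into instances in Section 3.3.

### 3.1 Isolated Patterns

A *pattern* is a set of $r$ points of $\{0,\dots,r-1\}^s$, no two of which agree in any coordinate. A *copy* of it in $U\subset\mathbb R^s$ is a set of $r$ points of $U$ ordered in the same way along every axis. The copy is *isolated* if its bounding box contains no other point of $U$.

The next lemma is proved by the digit-exposure method of Chen, Pach, Szegedy and Tardos [CP+]. See [JKL] for a discussion of that method in higher dimensions.

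**Lemma 2.** *Fix $s\ge2$, $r_0$ and $\eta>0$. For all large $K$ there is a set $U$ of $K$ points in $\{1,\dots,K\}^s$, no two agreeing in any coordinate, such that every subset of at least $\eta K$ points contains a copy, isolated in $U$, of every pattern with at most $r_0$ points.*

*Proof.* Give the $j$th point first coordinate $j$, and choose all other coordinates independently and uniformly in $[0,1)$. At the end we replace coordinates by their ranks.

Fix a pattern with $r$ points and a set $B$ of at least $\eta K$ indices. Write the random coordinates in base $r+1$, and in each stage reveal one more digit of each. Before a stage, the known digits divide the points into cells. For the first $\Omega(\log K)$ stages there are at most $\eta K/(2r)$ cells.

Consider such a stage. Sort each cell by the first coordinate and cut its members of $B$ into consecutive groups of $r$, discarding fewer than $r$ per cell. This gives at least $\eta K/(2r)$ groups. The *span* of a group consists of all points of its cell from its first member to its last. Spans are disjoint, so at least $\eta K/(4r)$ of them have at most $4r/\eta$ points.

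Say that a group *succeeds* if the following both hold:

- its members, taken in order, receive as new digits the coordinates $2,\dots,s$ of the corresponding pattern points;
- every other point of its span receives the digit $r$ in coordinate 2.

A successful group is an isolated copy. Indeed, only points of its span could lie in its bounding box, and those outside the group are too high in coordinate 2.

Conditionally on the earlier stages, the groups with short spans succeed independently, each with probability at least the constant $(r+1)^{-4rs/\eta}$. So the probability that no group succeeds in any stage is $2^{-\Omega(K\log K)}$. A union bound over the at most $2^K$ sets $B$ and the finitely many patterns finishes the proof. □

### 3.2 A Moving Configuration

A *configuration* in dimension $D$ is a set of $K$ pairwise incomparable vectors in $\mathbb Z_{\ge0}^D$, called *sites*, with a sign $\sigma_i(a)\in\{+,-\}$ for each site $a$ and coordinate $i$.

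For a set $E$ of sites, let $\max E$ be its coordinatewise maximum. We call $E$ *closed* if no site outside $E$ dominates $\max E$. A site $a\in E$ *owns* coordinate $i$ in $E$ if it is strictly larger there than all other members. We call the owned coordinate positive or negative according to $\sigma_i(a)$.

Fix an integer $n\ge D$. We write integer points as $(n+1)\alpha+\mu$, with *base* $\alpha$ and *offset* $\mu\in\{0,\dots,n\}^D$. There are three kinds of points.

**Sharp points.** For a site $a$ and a time $t\in\{0,\dots,n\}$, the point $h(a,t)$ has base $a$. Its offset in coordinate $i$ is $t$ if $\sigma_i(a)=+$, and $n-t$ otherwise. Let $H_t$ be the set of the $K$ sharp points of time $t$.

**Blurred points.** For $1\le t\le n$, let $\bar h(a,t)$ be the coordinatewise maximum of $h(a,t-1)$ and $h(a,t)$.

**Test points.** Let $a^1,\dots,a^r$ be an ordering of a closed set $E$ with $r\ge2$. Suppose that $a^l$ owns a positive coordinate $i_l$ for each $l<r$, and a negative coordinate $j_l$ for each $l>1$. These coordinates are necessarily distinct. Given $\theta_1,\dots,\theta_{r-1}\in\{1,\dots,n\}$, form the point $q$ with base $\max E$, offset $\theta_l-1$ in coordinate $i_l$, offset $n-\theta_l$ in coordinate $j_{l+1}$, and offset $n$ elsewhere. All points obtained in this way are *test points of $E$*.

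Since $E$ is closed, no sharp or blurred point of a site outside $E$ dominates $q$. For the site $a^l$, only coordinates $i_l$ and $j_l$ impose a condition. Thus, with $\theta_0=0$ and $\theta_r=n+1$,
$$h(a^l,t)\le q\iff\theta_{l-1}\le t<\theta_l,\qquad \bar h(a^l,t)\le q\iff\theta_{l-1}<t<\theta_l.\tag{1}$$

Taking the least $l\ge1$ with $t<\theta_l$ shows that *each $H_t$ dominates all test points*. Blurred points, however, fail at the times $\theta_l$. We exploit this by a greedy choice of the kind familiar from bounds on strings that contain all permutations as subsequences (cf. [KK]).

**Lemma 3.** *Let $E$ be a closed set of $r\ge2$ sites, and give each $a\in E$ times $t_1(a)<\dots<t_{r-1}(a)$ in $\{1,\dots,n\}$. Suppose that a site $z\in E$ minimizing $t_{r-1}$ owns a negative coordinate, and that every other member owns coordinates of both signs. Then some test point of $E$ is dominated by none of the points $\bar h(a,t_l(a))$.*

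*Proof.* Put $a^r=z$. For $l=1,\dots,r-1$, let $a^l$ maximize $t_l$ among the members of $E\setminus\{z\}$ not yet chosen, and put $\theta_l=t_l(a^l)$. Then $\theta_l\ge t_l(a^{l+1})$ for all $l<r$; for $l=r-1$ this follows from the choice of $z$.

Consequently the first $l-1$ times of $a^l$ are at most $\theta_{l-1}$, and its remaining times are at least $\theta_l$. The claim follows from (1). □

An algorithm may also put test points in its output. The family $\mathcal E$ in the next lemma accounts for them.

**Lemma 4.** *For $D\ge3$ and $0<\eta<1$ there are configurations with arbitrarily large $K$ that have the following property for all $n\ge D$.*

*Give each site $a$ a nonempty set $T_a\subseteq\{1,\dots,n\}$, and let $\mathcal E$ be a family of sets of at least two sites each. Suppose that, whenever a closed set contains no member of $\mathcal E$, each of its test points is dominated by some $\bar h(a,t)$ with $t\in T_a$. Then*
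$$\sum_a|T_a|+|\mathcal E|\ \ge\ (1-\eta)\,c_D K.$$

*Proof.* Call the left side the *cost*, and put $s=\lfloor D/2\rfloor$.

For odd $D$, index the coordinates modulo $D$. A *ring* is a closed set of sites $c^0,\dots,c^{D-1}$, also indexed modulo $D$, such that for every $i$:

- within the ring, $c^i$ is strictly largest in coordinate $i$ and $c^{i+1}$ is strictly second largest;
- $\sigma_i(c^i)=-$ and $\sigma_{i-1}(c^i)=+$.

**Claim 1.** Every ring contains a member of $\mathcal E$ or a site with $|T_a|\ge s+1$.

Suppose not. Pad the sets $T_a$ in the ring to size $s$, and let $c^j$ be a site whose last time is smallest. Consider $E=\{c^j,c^{j+2},\dots,c^{j+2s}\}$. It is closed, because the ring is closed and each omitted $c^i$ exceeds $\max E$ in coordinate $i$.

Every $c^i\in E$ owns the negative coordinate $i$. If $i\ne j$, then $c^{i-1}\notin E$, so $c^i$ also owns the positive coordinate $i-1$. Lemma 3 now gives an undominated test point, which proves the claim.

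*The case $D=3$.* Take $K/3$ translates of $\{(2,0,1),(1,2,0),(0,1,2)\}$, by the vectors $(3j,K-3j,0)$ for $1\le j\le K/3$. Choose signs that make each translate a ring. All $T_a$ are nonempty, so Claim 1 gives cost at least $4K/3$.

*The case $D\ge4$.* Take $U$ from Lemma 2, with $r_0=D$ and with density
$$\eta'=\eta^24^{-s}/(2s+3).$$
For $u\in U$, create a site with value $u_j$ in coordinate $j$ and $K-u_j$ in coordinate $j+s$, for $1\le j\le s$. These sites are incomparable, and every isolated copy in $U$ gives a closed set. We require $\sigma_{j+s}(a)=-\sigma_j(a)$ for $1\le j\le s$. For even $D$ any such signs complete the construction.

For odd $D$ we must also define coordinate 0. Take a pattern $c^0,\dots,c^{2s}$ in which, along axis $j$, the points $c^j,c^{j+1}$ are the largest and second largest, and $c^{j+s},c^{j+s+1}$ are the smallest and second smallest. These four indices are distinct modulo $D$, since $s\ge2$.

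Select disjoint copies of this pattern, isolated in $U$, until fewer than $\eta'K$ points remain. Set coordinate 0 to 2 at each $c^0$, to 1 at each $c^1$, and to 0 at all other sites. Choose the signs so that each copy is a ring. This prescribes only two signs at a site, and they are opposite, so it is consistent with our requirement. We obtain at least $(1-\eta)K/D$ disjoint rings.

We may assume that the cost is at most $(s+1)K$.

**Claim 2.** Fewer than $\eta K$ sites have $|T_a|<s$.

Otherwise at least $\eta2^{-s}K$ such sites have the same signs $\sigma_1,\dots,\sigma_s$. Form a graph on them by choosing one pair from each member of $\mathcal E$ that lies among them. It has at most $(s+1)K$ edges. By Turán's bound, there is a set $B$ of at least $\eta'K$ of these sites that contains no member of $\mathcal E$.

Consider a pattern of $s$ points, indexed cyclically, whose two extremes along axis $j$ are points $j$ and $j-1$. Let point $j$ be the upper extreme if $\sigma_j=+$, and the lower one otherwise. By Lemma 2, $B$ contains an isolated copy. In this copy, point $j$ owns the positive one of the coordinates $j,j+s$, and point $j-1$ owns the negative one. So every member owns coordinates of both signs. Padding the sets $T_a$ to size $s-1$ and applying Lemma 3 gives a contradiction. This proves the claim.

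By Claim 2, $\sum_a\min\{|T_a|,s\}\ge(1-\eta)sK$. For odd $D$, Claim 1 shows that each ring contributes one further unit to the cost. □

### 3.3 The Hard Instances

*Proof of Theorem 1.* Put $D=d$ for parts a and c, and $D=d-1$ for part b. Fix a configuration from Lemma 4 with $(1-\eta)c_DK>\rho(K+1)$.

We will define a set $P_*$ of solutions containing the blurred and test points, and put $P_t=P_*\cup H_t$. The objective values will ensure two properties:

(i) $P_t$ has an $\epsilon$-Pareto set of size at most $K+1$.

(ii) Every subset of $P_*$ that $(1+\epsilon')$-covers $P_*$ has more than $\rho(K+1)$ points.

*Objective values for part a.* Let $P_*$ consist of the blurred and test points, where $n\ge D$ satisfies $n(\epsilon'-\epsilon)\le\epsilon$. In particular, $1+\epsilon'<(1+\epsilon)^2$. Put
$$\Gamma=\lceil(1+\epsilon)^4\rceil,\qquad v_j=1+\epsilon j/n\quad(0\le j\le n).$$
A test point with base $\alpha$ and offset $\mu$ has objective values $\Gamma^{\alpha_i}v_{\mu_i}$. A sharp or blurred point has values $(1+\epsilon)\Gamma^{\alpha_i}v_{\mu_i}$. Thus $m=O(\log n)$.

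If one point $(1+\epsilon')$-covers another, its base dominates the other's base. Otherwise some ratio of values would be at least $\Gamma/(1+\epsilon)^2>1+\epsilon'$.

Let $y$ be sharp or blurred and let $q$ be a test point. If $y\le q$ as integer points, then $y$ $(1+\epsilon)$-covers $q$. If not, $y$ does not even $(1+\epsilon')$-cover $q$. This follows from the statement about bases and from
$$(1+\epsilon)\,v_{j+1}/v_j>1+\epsilon+\epsilon/n\ge1+\epsilon'\qquad(j<n).$$
Also, all sharp and blurred points of one site $(1+\epsilon)$-cover each other. Hence $H_t$ is an $\epsilon$-Pareto set of $P_t$, proving (i).

For (ii), let $S\subseteq P_*$ be a $(1+\epsilon')$-cover. Let $T_a$ be the set of times of the blurred points of $a$ in $S$. It is nonempty: by comparing bases, the blurred points of $a$ can be covered only by each other. For each test point in $S$, put its closed set in $\mathcal E$.

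A test point of $E'$ can cover a test point of $E$ only if $\max E'\le\max E$. Since $E$ is closed, this implies $E'\subseteq E$. The hypothesis of Lemma 4 therefore holds, and (ii) follows.

*Objective values for part b.* Let $n\ge D$. For each site $a$, add one more test point, with base $a$ and all offsets $n$. Fix an integer $\Gamma>1+\epsilon'$. An integer point $x$ has objective values
$$(\Gamma^{x_1},\dots,\Gamma^{x_D},w),$$
where $w=1$ for test points and $w=1+\epsilon$ for sharp and blurred points. Let $P_*$ consist of the blurred points, the test points, and a *guard* $(1,\dots,1,(1+\epsilon)^2)$. Here $m=O(n)$.

The set $H_t$ $(1+\epsilon)$-covers the test points, and the guard $(1+\epsilon)$-covers everything else. This proves (i).

The guard does not $(1+\epsilon')$-cover any test point. Any other point does so exactly when it dominates the test point as an integer point. Moreover, every test point is dominated by a blurred point. This is clear for the added points. For the others we have $r\le D\le n$, so one of the $r$ intervals of sharp times in (1) has at least two elements.

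We may thus replace each test point in a cover by a blurred point that dominates it, and all test points remain covered. The added test points force all $T_a$ to be nonempty. Lemma 4 with $\mathcal E=\emptyset$ gives (ii).

*Hiding $t$.* In both cases use the following exact routine for $P_t$. On query $b$, return the first point of $P_*$, in a fixed order, that dominates $b$. If there is none, return such a point of $H_t$ if possible, and otherwise answer NO.

For each site $a$, the times $t$ for which the solution $h(a,t)$ dominates $b$ form an interval, because every objective is monotone in $t$. If the interval has two elements, a blurred point dominates $b$. So the answer on $P_t$ differs from the answer on $P_*$ for at most $K$ values of $t$.

Suppose an algorithm makes at most $Q$ calls on each $P_t$. Fix its random choices and follow its first $Q$ calls on $P_*$. For all but $QK$ values of $t$, it receives the same answers on $P_t$. It then outputs a subset of $P_*$, and fails by (i) and (ii). Averaging over $t$ and the random choices gives
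$$Q\ge\frac{n+1}{2K}.$$
For part a, take $n=\lfloor\epsilon/(\epsilon'-\epsilon)\rfloor$, or $n=2^{\Omega(m)}$ if $\epsilon'=\epsilon$. For part b, take $n=\Omega(m)$.

*Part c.* An instance is a Boolean circuit with $\ell\ge d$ inputs. Put $n=2^\ell-1$ and use the values of part a with $\epsilon'=\epsilon$. The solutions are $P_*$ together with $H_t$ for every satisfying input $t$. If the circuit is satisfiable, any one of these sets $H_t$ is an $\epsilon$-Pareto set, so $k\le K$. Otherwise $k>\rho K$.

To answer a query exactly, compute the interval of times for each site. If it has at least two elements, return a blurred point. If it has one, evaluate the circuit there. The test points fall into a constant number of families, and in each family the query restricts every $\theta_l$ separately to an interval. All of this takes polynomial time. □

## 4 Algorithms

In this section $\epsilon'>\epsilon$, and the routine need not be exact or monotone. We assume $1+\epsilon<2^{2m}$, since otherwise any single solution suffices.

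We first collect many sets of at most $k$ points, each of which covers everything outside a few slabs. We then combine them so that nothing is missed.

### 4.1 Provisional Covers

Put $\gamma=\delta/8$, so that $(1+\gamma)^4\le1+\delta$, and define
$$\lambda=\lceil\log_{1+\gamma}(1+\epsilon)\rceil,\qquad \Lambda=\lambda+2,\qquad M=\lceil\log_{1+\gamma}2^{2m}\rceil+\Lambda=O(m/\delta).$$
For an integer vector $u$, let $z(u)_i=2^{-m}(1+\gamma)^{u_i}$. For a solution $p$, let $\iota(p)$ be the least integer vector with $p\le z(\iota(p))$. Adding a scalar to a vector means adding it to each coordinate.

Call $u$ a *YES point* if $\mathrm{GAP}_\gamma(z(u))$ returns a solution. The returned solution $q$ satisfies $\iota(q)\le u$. Conversely, every $u\ge\iota(p)+1$ is a YES point.

The *targets* are the vectors $\iota(p)+\Lambda$ for which $\iota(p)$ is minimal among the vectors $\iota(q)$. They lie in $\{0,\dots,M\}^d$. It suffices to find YES points that dominate all targets. The solutions returned for them form an $\epsilon'$-Pareto set, because
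$$z(\iota(p)+\Lambda)\le(1+\gamma)^{\lambda+3}p\le(1+\epsilon')p.$$

Given $G\subseteq\{0,\dots,M\}$ with $M\in G$, a *round* proceeds as follows.

1. For each $g\in G^d$, test whether $g$ and $g-\lambda-1$ are YES points. Call $g$ *demanded* if $g-\lambda-1$ is a YES point.
2. By exhaustive search, find a smallest set $S$ of YES points in $G^d$ that dominates all demanded points.

We call $S$ a *provisional cover*. For $u\in S$, let $u_i^-$ be one more than the largest element of $G$ below $u_i$, or 0 if there is none.

**Lemma 5.** *The set $S$ exists and has at most $k$ points. For every target $x$, some $u\in S$ satisfies $u^-\le x$.*

*Proof.* For each $p^*$ in a smallest $\epsilon$-Pareto set, round $\iota(p^*)+1$ up to $G^d$. This gives at most $k$ YES points. If $g$ is demanded, some solution $p$ has $\iota(p)\le g-\lambda-1$. A point $p^*$ covering $p$ then has $\iota(p^*)+1\le\iota(p)+\lambda+1\le g$, and rounding up preserves this inequality. This proves the first statement.

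Round a target $x$ up to $g\in G^d$. Then $g$ is demanded, so $u\le g$ for some $u\in S$. Every element of $G$ below $u_i$ is below $g_i$, and hence below $x_i$. Thus $u^-\le x$. □

We describe the algorithms as if $k$ were known. Their correctness uses only that every provisional cover has at most $k$ points. We can therefore try the values $1,2,\dots$ in turn, abandoning a value when a larger provisional cover appears. This multiplies the number of calls by at most $k$.

Let $Z(S)$ be the union of the integer intervals $[u_i^-,u_i)$ over all $u\in S$ and all $i$. Two provisional covers are *separated* if no point $u$ of either one has a number $u_i-1$ in the set $Z$ of the other. Separated covers $S,S'$ have two properties:

(S1) The sets $Z(S)$ and $Z(S')$ are disjoint. Indeed, if two intervals meet, one contains the last element of the other.

(S2) If $u\in S$, $u'\in S'$ and $u'_i\le u_i$, then $u'_i\le u_i^-$.

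We obtain separated covers by iterative reweighting, as in [Cl, BG]. Here the weights are on coordinate values.

**Lemma 6.** *For any $N$, we can find $N$ pairwise separated provisional covers with $O((k^2N)^{d+1}\log M)$ calls.*

*Proof.* Put $H=7dkN$, $R=dkH$ and $\ell=\lceil\log_2(M+1)\rceil$. Give each value in $\{0,\dots,M\}$ weight 1, and perform $H\ell$ rounds.

In a round with total weight $W$, let $G$ contain, for $j=1,\dots,R$, the first value at which the cumulative weight reaches $jW/R$. Every interval of values that avoids $G$ then has weight at most $W/R$. Compute $S$ and double the weights in $Z(S)$.

Since $Z(S)$ is a union of at most $dk$ such intervals, a round multiplies the total weight by at most $1+1/H$. The final weight is at most $2^\ell e^\ell<2^{3\ell}$. So each value belongs to $Z(S)$ in fewer than $3\ell$ rounds.

A cover has at most $dk$ numbers $u_i-1$. Hence at most $3dk\ell\cdot H\ell$ pairs of rounds are not separated. Turán's bound gives at least $H\ell/(1+6dk\ell)\ge N$ pairwise separated rounds. Each round makes at most $2R^d$ calls. □

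### 4.2 Polynomial Dependence on $k$

**Theorem 7.** *For every $\epsilon'>\epsilon$ there is a deterministic $(\lfloor d/2\rfloor+1)$-competitive generic algorithm that makes $k^{O(d^3)}\cdot O(\log(m/\delta))$ calls.*

*Proof.* Let $h=\lfloor d/2\rfloor$, and take separated covers $S_1,\dots,S_N$. Let $Y$ be the set of points $y\in\{0,\dots,M\}^d$ such that every $S_t$ has a point $u$ with $u^-\le y$. The algorithm knows $Y$, and $Y$ contains all targets.

By the orthant bound, the points violating the condition for a given $t$ form a downward closed set with $O(k^h)$ maximal elements. So the complement of $Y$ has $O(Nk^h)$ maximal elements. Applying the orthant bound again, with the order reversed, shows that $Y$ has $O(N^hk^{h^2})$ minimal elements.

If $S_t$ does not dominate $y\in Y$, some coordinate of $y$ lies in $Z(S_t)$. By (S1), this happens for at most $d$ values of $t$. Each minimal element is therefore missed by at most $2^d$ of the $\binom N{h+1}$ unions of $h+1$ covers.

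Take $N=Ck^{h^2}$ for a large enough constant $C=C(d)$. Then some union misses no minimal element, and so dominates $Y$. Output its solutions. Lemma 6 bounds the number of calls. □

### 4.3 Mixing the Covers

For even $d$, Theorem 7 is one unit above the lower bound. We save this unit by taking different points from different covers.

List each cover as exactly $k$ points $u^1(t),\dots,u^k(t)$, repeating points if necessary. We call $t$ the *time*, $a\in\{1,\dots,k\}$ an *index*, and each sequence $t\mapsto u_i^a(t)$ a *track* in coordinate $i$.

Colour a pair of times $t<t'$ by the outcomes ($<$, $=$ or $>$) of all comparisons of $u_i^a(t)$ with $u_i^b(t')$. There are at most $3^{dk^2}$ colours. Let $\rho$ be the desired integer ratio and put $L=\rho(4k+16)$. By Ramsey's theorem, if $N$ is large enough in terms of $d$, $k$ and $\rho$, we can keep $L+2$ times whose pairs all have one colour. Rename them $0,\dots,L+1$. We call this property *homogeneity*. In particular, every track is now constant, strictly rising or strictly falling.

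Fix a target $x$. A track $v$ in coordinate $i$ *crosses at $t$*, where $1\le t<L$, if exactly one of $v(t),v(t+1)$ is at most $x_i$. Coordinate $i$ is *active* if some track in it crosses.

**Lemma 8.** *In an active coordinate $i$, all crossing tracks have the same direction. There is a time $\theta_i$ such that each crosses at $\theta_i-1$ or $\theta_i$.*

*Proof.* If $v$ crosses upward and $v'$ downward, then $v(0)<v'(1)$ and $v(L)>v'(L+1)$. This contradicts homogeneity.

Suppose both cross upward, at $t$ and $t'$ respectively. Then $v(0)<v'(L)$, so $v(p)<v'(q)$ whenever $p<q$. If $t'\ge t+2$, we get $x_i<v(t+1)<v'(t')\le x_i$, which is impossible. By symmetry $|t-t'|\le1$. The downward case follows by reversing time. □

We call an active coordinate rising or falling accordingly. A time $t\in\{2,\dots,L-1\}$ is *quiet* if $|t-\theta_i|\ge2$ for all active $i$. In that case no track crosses at $t-1$ or at $t$.

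**Lemma 9.** *At every quiet time $t$, some index $a$ has $u^a(t)\le x$.*

*Proof.* By Lemma 5, choose $a$ with $u^a(t)^-\le x$. Each track $v$ of $a$ has $v(t')\le v(t)$ for one of $t'=t\pm1$. If $i$ is its coordinate, (S2) gives $v(t')\le x_i$. Since $t$ is quiet, $v(t)\le x_i$ as well. □

Let $\mathrm{top}_i(a)=\max_{1\le t\le L}u_i^a(t)$. Call an index *useful* if it dominates $x$ at some quiet time. A linear order $\prec$ on the indices *fits coordinate $\pi$* if, for all useful $a,b$ with $\mathrm{top}_\pi(a)>\mathrm{top}_\pi(b)$:

- $a\prec b$ when the track of $a$ in coordinate $\pi$ is rising;
- $b\prec a$ when that track is falling.

Such an order can be found without knowing $x$. Process the indices by nondecreasing $\mathrm{top}_\pi$. Put each at the front of a list if its track in coordinate $\pi$ is rising, and at the back otherwise. We call the result the *$\pi$-order*.

Divide $\{1,\dots,L\}$ into $\rho$ blocks of $4k+16$ consecutive times. Given an order $\prec$, the *selection* of the block $\{\beta+1,\dots,\beta+4k+16\}$ consists of the $k$ points $u^a(\tau(a))$, where $\tau(a)=\beta+8+4j$ if $a$ is the $j$th index in $\prec$.

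**Lemma 10.** *Suppose that $\prec$ fits $\pi$, and that a block contains $\theta_i$ for at most one active coordinate $i\ne\pi$. Then the selection of this block dominates $x$.*

*Proof.* Suppose it does not. Let an index $c$ dominate $x$ at a quiet time $t$ of the block. It fails to do so at time $\tau(c)$, so one of its tracks crosses between these times, in some coordinate $i$. Therefore
$$i\text{ is rising and }t<\theta_i\le\tau(c),\quad\text{or}\quad i\text{ is falling and }\tau(c)\le\theta_i<t.\tag{2}$$

The block contains $\theta_i$ for at most two coordinates, so at most six of its interior times are not quiet. Hence it has a quiet interior time $t_0$ before all the times $\tau(c)$, and another, $t_1$, after them. By Lemma 9, let $a$ dominate $x$ at $t_0$ and let $b$ dominate $x$ at $t_1$.

By (2), a track of $a$ crosses in a rising coordinate $i$, and a track of $b$ crosses in a falling coordinate $j$, with
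$$t_0<\theta_i\le\tau(a),\qquad\tau(b)\le\theta_j<t_1.$$
Since $i\ne j$, one of them is $\pi$, and no other coordinate has its $\theta$ in the block.

If $\theta_j\ge\theta_i+4$, then $t=\theta_i+2$ is quiet. Lemma 9 and (2) would give $\theta_i>t$ or $\theta_j<t$, and both are false. Thus
$$\tau(b)\le\theta_j\le\theta_i+3\le\tau(a)+3.$$
The selected times are spaced by 4, so $a\prec b$ is impossible.

Suppose $\pi=i$. The track of $b$ in coordinate $i$ does not cross, since otherwise it would exceed $x_i$ at time $t_1>\theta_i$. Hence $\mathrm{top}_i(b)\le x_i<\mathrm{top}_i(a)$. The track of $a$ is rising, so $a\prec b$, a contradiction.

Suppose $\pi=j$. The track of $a$ in coordinate $j$ does not cross, since otherwise it would exceed $x_j$ at time $t_0<\theta_j$. Hence $\mathrm{top}_j(a)\le x_j<\mathrm{top}_j(b)$. The track of $b$ is falling, so again $a\prec b$. □

**Theorem 11.** *For every $\epsilon'>\epsilon$ there is a deterministic $\lceil d/2\rceil$-competitive generic algorithm that makes $f(k)\log(m/\delta)$ calls, where the function $f$ depends only on $d$.*

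*Proof.* Take $\rho=\lceil d/2\rceil$, use the 1-order, and output the selections of all blocks. By Lemma 10, a block that misses a target contains $\theta_i$ for two of the coordinates $2,\dots,d$. Since $2\rho>d-1$, not all blocks can miss it. The required $N$ depends only on $k$ and $d$, so Lemma 6 bounds the calls. □

### 4.4 Fixed Tolerances

**Theorem 12.** *For fixed $\epsilon'>\epsilon$ there is a deterministic $\lfloor d/2\rfloor$-competitive generic algorithm that makes $g(k)\log m$ calls, where the function $g$ depends only on $d$, $\epsilon$ and $\epsilon'$.*

*Proof.* Take $\rho=\lfloor d/2\rfloor$. Find a homogeneous sequence $\Lambda+1$ times as long as before and keep every $(\Lambda+1)$th time. Each nonconstant track now changes by more than $\Lambda$ in every step.

Build the 1-order. In the sequence sorted by $\mathrm{top}_1$, consider the maximal runs of indices whose first tracks are constant. Each run is contiguous in the 1-order. Rearrange it internally according to the 2-order. The resulting order still fits coordinate 1. Output the selections of all blocks.

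Fix a target $x$, and put $I_i=[x_i-\Lambda,x_i]$. We make two observations.

First, *every useful index has a constant track, in some coordinate $i$, with value in $I_i$.* Let $u=u^a(t)\le x$ at a quiet time $t$. Since $u$ is a YES point and $x-\Lambda$ is minimal among the vectors $\iota(q)$, some coordinate has $u_i\ge x_i-\Lambda$. If this track were nonconstant, it would exceed $x_i$ at time $t-1$ or $t+1$. That contradicts quietness.

Second, *if a constant track in coordinate $i$ has value $w\in I_i$, then each nonconstant track $v$ in that coordinate stays entirely above or entirely below $I_i$ at times $1,\dots,L$.* By homogeneity, the comparison of $v(t)$ with $w$ is the same for all $t\le L$, and also the same for all $t\ge1$. So $v$ stays on one side of $w$ at all times $0,\dots,L+1$. At times $1,\dots,L$ its distance from $w$ then exceeds $\Lambda$. In particular, coordinate $i$ is inactive.

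Now distinguish two cases. If some coordinate other than 1 is inactive, take $\pi=1$.

Otherwise, the observations show that every useful index has a constant first track with value in $I_1$. Useful indices exist by Lemma 9, since $L>3d+2$ guarantees a quiet time. Hence coordinate 1 is inactive, and no index with a nonconstant first track has $\mathrm{top}_1$ in $I_1$. All useful indices therefore lie in one run, so the order fits coordinate 2. Take $\pi=2$.

In both cases at most $d-2$ coordinates other than $\pi$ are active. Since $2\rho>d-2$, Lemma 10 applies to some block. Finally, $N$ depends only on $k$, $d$ and $\Lambda$, and $\log M=O(\log m)$ for fixed $\epsilon,\epsilon'$. □

### 4.5 The Thresholds

**Corollary 13.** *Consider generic algorithms with unrestricted computation, whose number of calls may depend arbitrarily on $k$.*

*a. An integer ratio $\rho\ge1$ is attainable for all $\epsilon'>\epsilon$ with $f(k)\log(m/\delta)$ calls if and only if $d\le2\rho$. For even $d$, the best real ratio is $d/2$.*

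*b. For fixed $\epsilon<\epsilon'<(1+\epsilon)^2-1$, an integer ratio $\rho\ge1$ is attainable with $g(k)\log m$ calls if and only if $d\le2\rho+1$. For odd $d$, the best real ratio is $(d-1)/2$.*

*c. For fixed $\epsilon'=\epsilon$ and an exact routine, ratio $\lceil d/2\rceil$ is attainable with $O(f(k)\,m)$ calls, and ratio $\lfloor d/2\rfloor+1$ with polynomially many calls in $m$. For $d\ge3$, any ratio below $c_d$ needs $2^{\Omega(m)}$ calls.*

*Proof.* Parts a and b combine Theorems 1, 11 and 12 with the fact that no ratio below 1 is possible.

For part c, a ratio of two objective values is a fraction with denominator below $2^{2m}$. If it exceeds $1+\epsilon$, it does so by at least $2^{-O(m)}$. So for a suitable $\epsilon''>\epsilon$ with $\log(1/(\epsilon''-\epsilon))=O(m)$, every $\epsilon''$-Pareto set is an $\epsilon$-Pareto set. An exact routine serves for every tolerance. Apply Theorems 11 and 7 with $\epsilon''$, and recall that $k$ is polynomial in $m$ [PY]. The lower bound is Theorem 1a. □

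## 5 Conclusions

With two objectives, logarithmically many calls cost nothing in the size of a relaxed Pareto set [VY]. With $d$ objectives and a relaxation below $(1+\epsilon)^2$, they cost a factor $d/2+O(1)$. This is a limit on the information an algorithm can collect, and it already appears when the optimum has bounded size.

Other results on small Pareto sets address different obstacles. Koltun and Papadimitriou [KP] study the computational problem for explicitly listed points. The factors 3 and 2 for two objectives [VY, DY, BJV] come from using approximate routines without relaxing $\epsilon$. Helfrich et al. [HH+] prove a lower bound linear in the number of parameters for multi-parametric approximation sets, where the oracle optimizes a scalarization and may never return the best representatives. In our instances a single well-placed call returns a point of the hidden small cover. The difficulty lies in placing that call.

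Several questions remain. What is the exact ratio in Corollary 13a for odd $d$? For three objectives it lies between $4/3$ and $2$. For even $d\ge4$, can ratio $d/2$ be attained with polynomial dependence on $k$? Our proof uses Ramsey's theorem, and Theorem 7 gives only $d/2+1$. Finally, which power of $m/\delta$ is needed for a given ratio between 1 and $c_d$?
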